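# A Reduction from Cluster-robust to Outlier-robust Testing for Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for cluster-correlated data are usually derived one statistic at a time and justified asymptotically. We prove a finite-sample reduction that applies to arbitrary hypotheses about the marginal distribution on a sample space of finite size $k$. Suppose that a test based on $n$ i.i.d. observations has small error probabilities and keeps its level when an adversary alters a fraction $\eta$ of the sample. Then, at any fixed level, there is a test using $O(1/\eta)$ independent clusters and $O(n\log(k/\eta)\log(1/\eta))$ observations in total that controls type I error under every form of within-cluster dependence. It has high power against the same alternatives whenever the within-cluster total correlation per observation is at most a small multiple of $\eta$. In general, the order of the number of clusters cannot be improved and the dependence on $k$ cannot be removed. The main tool is a confidence bound for the bias that clustering induces in any statistic with bounded differences. As an application, we determine up to logarithmic factors the sample size needed for cluster-robust testing of conditional independence between two binary variables, at a fixed small separation and with power required under weak dependence. The tests are explicit but not computationally efficient.

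## 1 Introduction

Many studies can collect further observations from each unit far more easily than they can recruit further units. A subject can be measured again, and more patients can be enrolled at a participating hospital. The scientific hypothesis typically concerns the distribution of a single observation, while the dependence within a unit is an unknown nuisance. Nonparametric hypotheses, such as independence or conditional independence, can require very large samples. It therefore matters how much of that sample must come from distinct clusters.

Existing answers are tied to particular statistics. Sandwich variance estimators handle estimating equations [2, 3], and the theory has been extended to quadratic forms [4]. With few clusters, one can assume that cluster-level estimators are asymptotically normal [5], although the variance cannot then be estimated consistently [6]. Drawing one observation per cluster, the starting point of within-cluster resampling [7], makes any i.i.d. test valid but takes as many clusters as that test takes observations. Work on learning and testing from batches allows corrupted or heterogeneous sources [8, 9], but assumes independent draws within each uncorrupted source.

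Our starting point is the work of Liu, Plantinga, Xiang and Wu [1]. They derived the null limit of the Hilbert–Schmidt Independence Criterion (HSIC) [10] for many clusters of a fixed common size, with arbitrary dependence inside each cluster. Their simulations showed a substantial gain from working with observations instead of cluster summaries. They left open the cases of few clusters and of unbalanced clusters, and cautioned about confounding. Their findings raise a general question: for which hypotheses can observations within clusters replace independent observations, when validity is required under every dependence structure?

In this work, we show that on a finite sample space it is enough for the hypothesis to have an outlier-robust test on i.i.d. data. If that test tolerates a fraction $\eta$ of outliers, then $O(1/\eta)$ clusters suffice, however complicated the hypothesis is, and the total sample size grows only by logarithmic factors. The new test has finite-sample level under arbitrary within-cluster dependence and allows unequal cluster sizes. Its power is guaranteed when the dependence is weak, but its validity does not rely on this.

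To our knowledge, no such reduction was previously available. The closest result in form is that of Blanc and Valiant [11], who use subsampling to convert robustness against oblivious contamination into robustness against adaptive contamination. Their reduction has polynomial overhead and also depends on the logarithm of the domain size. In their setting the data arise from an i.i.d. sample by a limited corruption. Clustered data need not be close to any i.i.d. sample.

Section 2 gives the setting. Section 3 states the reduction and the lower bounds. Section 4 treats independence and conditional independence, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Background

Logarithms are natural unless a base is shown, and $c,C,C_1,\ldots$ denote positive absolute constants. Tests and statistics may be randomized.

### 2.1 General setting

Let $\mathcal Z$ be a set of finite size $k\ge2$.

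**Assumption 2.1.** *The data consist of $m$ independent clusters $(Z_{i1},\ldots,Z_{id_i})$ of nonrandom sizes. Every $Z_{ij}$ has the same distribution $P$ on $\mathcal Z$.*

The joint law $\mu_i$ of cluster $i$ is otherwise arbitrary and may vary with $i$. Let $\mathcal P_0$ and $\mathcal P_1$ be any two nonempty sets of distributions on $\mathcal Z$. A test has **cluster-robust level $\alpha$** if it rejects with probability at most $\alpha$ whenever Assumption 2.1 holds with $P\in\mathcal P_0$.

Power statements use the total correlation per observation,
$$\tau=\max_i \frac{\mathrm{KL}(\mu_i\,\|\,P^{d_i})}{d_i}.$$
It vanishes exactly for i.i.d. data. If clusters are stationary Markov chains and we retain every $u$-th observation, then $\tau$ is at most the largest mutual information at lag $u$. For a Gaussian AR(1) model with $p$ coordinates and autocorrelation $\rho$, of the kind simulated in [1], this equals $-\frac p2\log(1-\rho^{2u})$. Rounding the observations can only decrease $\tau$.

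### 2.2 Outlier-robust tests

Let $\mathrm{dist}$ denote Hamming distance on $\mathcal Z^n$. A function is $L$-Lipschitz if changing one coordinate changes its value by at most $L$. Throughout, $S\sim P^n$ denotes a hypothetical i.i.d. sample, independent of the data.

**Definition 2.2.** *Let $1/n\le\eta\le1/4$. A rejection region $R\subseteq\mathcal Z^n$ is an $(n,\eta)$-robust test if*
$$\Pr\{\mathrm{dist}(S,R)\le\eta n\}\le\tfrac1{10}\quad\text{for all }P\in\mathcal P_0,\qquad \Pr\{S\in R\}\ge\tfrac9{10}\quad\text{for all }P\in\mathcal P_1.$$

Thresholding a Lipschitz statistic with a margin gives such a test. So does differential privacy, by a standard argument (see [12]). Let $\varphi$ be the rejection probability of an $\varepsilon$-differentially private test with both errors at most $1/40$. Then $\varphi\ge1/4$ within distance $(\log 2)/\varepsilon$ of $R=\{\varphi\ge1/2\}$. By Markov's inequality, $R$ is $(n,\eta)$-robust for every admissible $\eta\le(\log2)/(\varepsilon n)$.

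## 3 Robust tests for cluster-correlated data

We first show that the effect of clustering on any Lipschitz statistic can be bounded from the data.

**Theorem 3.1.** *Suppose that all clusters have size $d$, and that*
$$m\ge C,\qquad md\ge Cn\log(km)\log m. \tag{1}$$
*There is a rule for drawing a list $Z^*$ of $n$ observations, at random positions chosen independently of the data, with the following property. For every $1$-Lipschitz $F:\mathcal Z^n\to\mathbb R$ and $\delta\in(0,1/2]$, there is a statistic $U\ge0$ such that, under every law satisfying Assumption 2.1,*
$$\Pr\big\{\,|\mathbb EF(Z^*)-\mathbb EF(S)|\le U\,\big\}\ge1-\delta, \tag{2}$$
$$\mathbb EU\le Cn\left(\frac{\log(1/\delta)}m+\tau\right). \tag{3}$$

Thus, when $\tau=O(1/m)$, the data certify that clustering changes the mean of $F$ by no more than $O(n/m)$ outliers could. Marton's inequality [13] bounds the bias of a subsample by a quantity of order $n\sqrt\tau$, but using it requires knowledge of $\tau$. The statistic $U$ neither uses nor estimates $\tau$. Indeed, strongly dependent clusters can be almost indistinguishable from i.i.d. data (Appendix D).

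Appendix B contains the proof, which has three steps.

1. A Lindeberg replacement expresses the bias as a multiple of $\mathbb E\Gamma$, where $\Gamma$ measures how well observations can be assigned to their own clusters. By Bessel's inequality, $\Gamma$ is $O(d)$ for i.i.d. data, although it has order $md$ terms.
2. The statistic $\Gamma$ involves the unobserved sample $S$. After smoothing, it is itself a Lipschitz function of $S$, so we can repeat the first step on fresh clusters. Under (1), this recursion contracts.
3. An exponential inequality replaces each expectation in the recursion by an observable upper bound.

The next theorem is the resulting reduction.

**Theorem 3.2.** *Suppose that $\mathcal P_0$ versus $\mathcal P_1$ has an $(n,\eta)$-robust test. Let $\alpha\in(0,1/2)$ and $D=\eta n\log(k/\eta)\log(1/\eta)$. If*
$$\sum_{i=1}^m\min\{d_i/D,\,1\}\ge\frac{C\log(1/\alpha)}\eta, \tag{4}$$
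*then there is a test of cluster-robust level $\alpha$ that has power at least $1-\alpha$ whenever Assumption 2.1 holds with $P\in\mathcal P_1$ and $\tau\le c\eta$.*

For clusters of equal size, (4) reads
$$m\ge\frac{C\log(1/\alpha)}{\eta},\qquad md\ge Cn\log(k/\eta)\log(1/\eta)\log(1/\alpha).$$
The required number of clusters does not otherwise depend on $n$, on $k$ or on the hypotheses. The test, given in Appendix C, applies a softened version of the robust test to $Z^*$ and permits rejection only when $U$ is small.

Both conditions reflect real obstructions.

**Proposition 3.3.**

*(a) Let $P\in\mathcal P_0$, and let $Q$ be a distribution with $P\ge(1-\eta)Q$ pointwise, where $0<\eta<1$. Whatever the cluster sizes, a test of cluster-robust level $\alpha$ rejects i.i.d. data from $Q$ with probability at most $\alpha(1-\eta)^{-m}$.*

*(b) Let $m,n$ and $v\le d$ be positive integers such that $\eta=nv/(320m^2d)$ lies in $[40/n,1/64]$. On $\mathcal Z=\{1,\ldots,5n^2v\}^v$ there is a problem with a simple alternative that has an $(n,\eta)$-robust test, but for which every test of cluster-robust level $\alpha$ on $m$ clusters of size $d$ has power at most $\alpha+1/20$ at $\tau=0$.*

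The proof is in Appendix D. Part (a) is the rare-event argument of Bahadur and Savage [14]. For an example, let the null be the uniform law on $\{\pm1\}^2$ and let $Q(x,y)=(1+\eta xy)/4$, with $\eta\le1/2$. Thresholding the mean of $xy$ at $\eta/2$ is $(n,\eta/8)$-robust for large $n$, while power $1/2$ requires $m\ge\log(1/(2\alpha))/(2\eta)$. So the number of clusters in Theorem 3.2 has the optimal order for $\alpha\le1/4$.

In part (b), $md=nv/(320\eta m)$ and $v=\log k/\log(5n^2v)$. With $O(1/\eta)$ clusters, the total sample size must therefore grow almost linearly in $\log k$ in the worst case.

## 4 Applications

### 4.1 Independence

Let $Z=(X,Y)$, and let both kernels be bounded by one. The population and empirical HSIC are the squared Hilbert–Schmidt norms of the cross-covariance operator $\Sigma$ and its empirical version $\widehat\Sigma$.

The operator $\widehat\Sigma$ is built from three averages of vectors of norm at most one. Hence $\|\widehat\Sigma\|$ is $(6/n)$-Lipschitz and $\mathbb E\|\widehat\Sigma-\Sigma\|\le3/\sqrt n$ for i.i.d. data. For $0<\epsilon\le1$ and $n=\lceil(120/\epsilon)^2\rceil$, Markov's inequality shows that $\{\|\widehat\Sigma\|\ge\epsilon/2\}$ is an $(n,\epsilon/24)$-robust test of independence against $\mathrm{HSIC}(P)\ge\epsilon^2$. Robust HSIC tests of this kind are studied in [15].

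At a fixed level, Theorem 3.2 gives a finite-sample test of the null hypothesis of [1] from $O(1/\epsilon)$ clusters and $O(\epsilon^{-2}\log^2(k/\epsilon))$ observations, with high power when $\tau\le c\epsilon$. Continuous variables may be rounded separately, which preserves independence. The separation then refers to the rounded variables.

### 4.2 Adjusting for a confounder

Let $Z=(X,Y,W)\in\{0,1\}^2\times\{1,\ldots,K\}$. We test $X\perp\!\!\!\perp Y\mid W$ against
$$\Delta(P):=\sum_w\Pr(W=w)\,\big|\mathrm{Cov}(X,Y\mid W=w)\big|\ge\epsilon .$$
For i.i.d. data and a fixed small separation in total variation, Canonne, Diakonikolas, Kane and Stewart [16, Theorem 1.1] proved that the sample size needed for both errors to be at most $1/3$ is of order $K^{6/7}$. For clustered data, our reduction gives the correct answer up to logarithms.

**Theorem 4.1.** *For every sufficiently small fixed $\epsilon>0$, there are constants $c_\epsilon,C_\epsilon>0$ with the following property. Consider $m$ clusters of size $d$, where $m,K\ge C_\epsilon$, and put*
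$$N=\max\{K^{6/7},\,Km^{-1/3}\}.$$

*(a) If $md\ge C_\epsilon N\log^2K$, some test of cluster-robust level $1/10$ has power at least $9/10$ whenever $\Delta(P)\ge\epsilon$ and $\tau\le c_\epsilon(N/K)^3$.*

*(b) If $md\le c_\epsilon N/\log^2K$, no test of cluster-robust level $1/10$ has power at least $9/10$ against all $P$ with $\Delta(P)\ge\epsilon$, even at $\tau=0$.*

The proof is in Appendix E. Up to logarithmic factors, $K^{3/7}$ clusters are necessary and sufficient to attain the i.i.d. sample size. Using one observation per cluster would require order $K^{6/7}$ clusters.

## 5 Discussion

On a finite sample space, every outlier-robust test can be converted into a test that is valid under arbitrary within-cluster dependence. The tolerated fraction of outliers determines how many clusters suffice. Under weakly dependent alternatives, the rest of the required sample can come from within clusters.

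The result concerns statistical feasibility. Direct evaluation of $U$ takes exponential time, and the constants and logarithmic factors make the reduction informative only for large clusters. The power guarantee requires small $\tau$, so it does not directly cover a random effect of fixed size. Informative cluster sizes are also not covered.

Our conditions are sufficient for every problem, but a particular problem may need less. We do not know whether the factors $\log(1/\eta)$ are necessary, or whether $\log k$ can be moved from the total sample size to the number of clusters.

# Appendix

## A Preliminary results

In this section, $b\le m$ and $\kappa<d$ are positive integers satisfying
$$\kappa\ge6n/b,\qquad 2^\kappa\ge m,\qquad 2\kappa\log k+\log m\le d, \tag{5}$$
and $\ell=d-\kappa$.

A *pair* is an element $a=(a^+,a^-)$ of $\mathcal Z^d\times\mathcal Z^d$, representing two clusters. Its *head* consists of the first $\kappa$ entries of both clusters, and its *tail* consists of the remaining entries. A *stub* is a head without a tail, so there are $k^{2\kappa}$ stubs. Let $\Omega$ be the set of all pairs and stubs.

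### A.1 An identity for the bias

For $\mathbf a=(a_1,\ldots,a_b)\in\Omega^b$, define a random list $Z^*=Z^*(\mathbf a)$ as follows. Independently, draw uniform signs $\sigma_1,\ldots,\sigma_b$ and uniform indices $I_1,\ldots,I_n\in\{1,\ldots,b\}$. Put
$$N_t=\#\{u\le t:I_u=I_t\},\qquad Z^*_t=a_{I_t}^{\sigma_{I_t}}\big(\min\{N_t,\kappa\}\big).$$
Thus each pair contributes entries from only one of its two clusters. By (5),
$$\Pr(N_t>\kappa)\le\binom n\kappa b^{-\kappa}\le\Big(\frac{en}{b\kappa}\Big)^\kappa\le\frac1m. \tag{6}$$

Let $G:\mathcal Z^n\to\mathbb R$ be $L$-Lipschitz, and fix $z_0\in\mathcal Z$. For $s\in\mathcal Z^n$, define
$$\bar G(\mathbf a)=\mathbb E_{I,\sigma}G(Z^*),\qquad D_t(z)=G(Z^*_{<t},z,s_{>t})-G(Z^*_{<t},z_0,s_{>t}),$$
$$g_i(z)=\frac1{nL}\sum_{t=1}^n\mathbb E_{I,\sigma}[\sigma_iD_t(z)],\qquad 
\Gamma(\mathbf a,s)=\sum_{i:\ a_i\text{ is a pair}}\ \sum_{j=\kappa+1}^d\big[g_i(a_i^-(j))-g_i(a_i^+(j))\big].$$

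The functions $\bar G$ and $g_i$ depend on $\mathbf a$ only through the heads. The signs are orthonormal and $|D_t|\le L$, so Bessel's inequality gives $\sum_i(\mathbb E_\sigma[\sigma_iD_t(z)])^2\le L^2$. Averaging over $I$ and $t$ with Jensen's inequality yields
$$\sum_{i=1}^b g_i(z)^2\le1\quad\text{for every }z. \tag{7}$$
In particular, $|\Gamma|\le2b\ell$. Replacing one pair by its stub changes $\Gamma$ by at most $2d$ and leaves $\bar G$ unchanged.

**Lemma A.1.** *Let $\mathbf A$ consist of $b$ pairs formed from $2b$ independent clusters, each exchangeable with marginal $P$. Then*
$$\Big|\mathbb EG(S)-\mathbb E\bar G(\mathbf A)-\frac{Ln}{b\ell}\,\mathbb E\Gamma(\mathbf A,S)\Big|\le\frac{Ln}m .$$

*Proof.* Taking $\mathbf a=\mathbf A$ and $s=S$, a telescoping sum gives
$$\mathbb EG(S)-\mathbb E\bar G(\mathbf A)=\sum_t\mathbb E[D_t(S_t)-D_t(Z_t^*)].$$
Fix $t$ and $j>\kappa$. Condition on $I$ and $\sigma$, and write $i=I_t$.

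The cluster $A_i^{-\sigma_i}$ is not used in $Z^*$. Its $j$-th entry has law $P$ and is independent of $(Z^*_{<t},S_{>t})$, so it can replace $S_t$ without changing the expectation.

If $N_t\le\kappa$, then $Z^*_{<t}$ uses only the first $N_t-1$ entries of $A_i^{\sigma_i}$. By exchangeability, $A_i^{\sigma_i}(j)$ can replace $Z_t^*$. If $N_t>\kappa$, this replacement changes the expectation by at most $L$.

The function $D_t$ does not involve $I_t$. By (6), the $t$-th term is therefore within $L/m$ of
$$\frac1b\sum_i\mathbb E\big[D_t(A_i^{-\sigma_i}(j))-D_t(A_i^{\sigma_i}(j))\big]
=\frac1b\sum_i\mathbb E\big[\sigma_i\{D_t(A_i^-(j))-D_t(A_i^+(j))\}\big].$$
Average over the $\ell$ values of $j$ and sum over $t$. ∎

**Lemma A.2.** *Fix $s$, all heads, and the set of coordinates of $\mathbf a$ that are stubs. If all tail entries are i.i.d. with any law $P$, then $\mathbb Ee^{\Gamma(\mathbf a,s)}\le e^{2d}$.*

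*Proof.* Write $Pf=\int f\,dP$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $(Pe^{g_i})(Pe^{-g_i})\le\exp(2Pg_i^2)$. Independence and (7) give $\mathbb Ee^\Gamma\le\exp(2\ell\sum_iPg_i^2)\le e^{2d}$. ∎

### A.2 An upper confidence bound for an expectation

A *block* consists of independent random pairs $A_i^1,A_i^2$, for $i=1,\ldots,b$. Let $A_i$ be one of these two pairs, selected by an independent fair coin, and put $\mathbf A=(A_1,\ldots,A_b)$. Let $\lambda$ be the uniform measure on stubs with total mass $1/m$. For $\Phi:\Omega^b\to\mathbb R$, define the observable quantity
$$\mathcal M\Phi=\log\int e^\Phi\,d\omega,\qquad \omega=\bigotimes_{i=1}^b\Big(\tfrac12\delta_{A_i^1}+\tfrac12\delta_{A_i^2}+\lambda\Big).$$
The total mass of $\omega$ is $(1+1/m)^b\le e$. By Hölder's inequality, $\mathcal M\Phi$ is convex in $\Phi$.

**Lemma A.3.** *Suppose that replacing any one pair by its stub lowers $\Phi$ by at most $2d$. Then, for $x>0$,*
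$$\Pr\{\mathbb E\Phi(\mathbf A)>\mathcal M\Phi+24dx\}\le e^{-x}.$$

*Proof.* Put $T=24d$. By Markov's inequality, it suffices to prove
$$\mathbb Ee^{-\mathcal M\Phi/T}\le e^{-\mathbb E\Phi(\mathbf A)/T}. \tag{8}$$
We tensorize a one-coordinate inequality, in the manner of [17, 18].

Let $b=1$. For a pair $a$, set $u(a)=\log(e^{\Phi(a)}+\int e^\Phi d\lambda)\ge\Phi(a)$. By (5), each stub has $\lambda$-mass at least $e^{-d}$, so $\int e^\Phi d\lambda\ge e^{\Phi(a)-3d}$. Hence $u$ takes values in an interval of length $3d+1$.

Write $u_h=u(A_1^h)$ and $v=\mathrm{Var}\,u_1+\mathrm{Var}\,u_2$. Then
$$\mathcal M\Phi=\log\frac{e^{u_1}+e^{u_2}}2=\frac{u_1+u_2}2+\log\cosh\frac{u_1-u_2}2 .$$
Integrating $\tanh y\ge y/(1+y)$, valid for $y\ge0$, gives $\log\cosh y\ge y^2/(2+2|y|)$. The last term in the display is therefore at least $(u_1-u_2)^2/(12d+12)\ge(u_1-u_2)^2/T$. By independence,
$$\mathbb E\mathcal M\Phi\ge\mathbb E\Phi(A_1)+v/T.$$
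The variable $\mathcal M\Phi$ ranges over an interval of length at most $T$. Its partial derivatives in $u_1,u_2$ lie in $[0,1]$, so its variance is at most $v$ by the Efron–Stein inequality. Thus
$$\mathbb Ee^{-\mathcal M\Phi/T}\le e^{-\mathbb E\mathcal M\Phi/T}(1+v/T^2)\le e^{-\mathbb E\Phi(A_1)/T}.$$

For $b>1$, let $\mathcal M'$ act on the first $b-1$ coordinates, and condition on their pairs. The function $a\mapsto\mathcal M'\Phi(\cdot,a)$ satisfies the hypothesis for one coordinate. The conditional mean of $e^{-\mathcal M\Phi/T}$ is therefore at most
$$\exp\{-\mathbb E_{A_b}\mathcal M'\Phi(\cdot,A_b)/T\}\le\exp\{-\mathcal M'[\mathbb E_{A_b}\Phi(\cdot,A_b)]/T\},$$
where we used convexity. The function in square brackets also satisfies the hypothesis, so (8) follows by induction. ∎

## B Proof of Theorem 3.1

If $n\le m$, take one observation from each of $n$ clusters and set $U=0$. Assume now that $n>m$. Randomly permute each cluster. This makes it exchangeable, preserves its marginal, and does not increase $\tau$.

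### B.1 Construction

Set
$$\Lambda=\log(km),\quad J=\lceil\log_2m\rceil,\quad b_0=\lfloor m/8\rfloor,\quad b_1=\cdots=b_J=\Big\lfloor \frac m{8J}\Big\rfloor,\quad\kappa=\Big\lceil \frac{6n}{b_1}\Big\rceil .$$
For large $m$ we have $b_0\ge m/16$ and $48J\le\kappa\le112nJ/m$. With $C$ large enough, (1) gives $\kappa\Lambda\le d/2$. Consequently (5) holds for every $b_j$, and
$$\ell\ge\frac d2,\qquad\frac{\Lambda n}{b_1\ell}\le\frac12,\qquad\frac{(\Lambda+2)n}m\le d. \tag{9}$$

Form disjoint blocks $0,\ldots,J$, where block $j$ uses $4b_j$ clusters. Let $\mathcal M_j$ and $\mathbf A^{(j)}$ be the operator and the selected pairs of Appendix A.2 for block $j$. The list in the theorem is $Z^*(\mathbf A^{(0)})$.

Let $q(s,s')$ be the transition kernel on $\mathcal Z^n$ that replaces each coordinate, independently with probability $1/m$, by a uniform element of $\mathcal Z$. Then $q(s,s)\ge e^{-2n/m}$. Changing one coordinate of $s$ changes $q(s,s')$ by a factor of at most $km$.

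Start with $F_0=F$ and $L_0=1$. Given an $L_j$-Lipschitz function $F_j$, construct $\bar F_j$ and $\Gamma_j$ as in Appendix A.1, with $b=b_j$. Define
$$V_j=\mathcal M_j\bar F_j,\qquad F_{j+1}(s)=\log\sum_{s'}q(s,s')\exp\{\mathcal M_j\Gamma_j(\cdot,s')\},\qquad L_{j+1}=\Lambda .$$
The function $F_{j+1}$ is $\Lambda$-Lipschitz and is determined by blocks $0,\ldots,j$. Keeping only the term $s'=s$ shows that
$$F_{j+1}(s)\ge\mathcal M_j\Gamma_j(\cdot,s)-2n/m. \tag{10}$$

### B.2 Coverage

Holding $F_j$ fixed, that is, conditioning on the blocks before $j$, put
$$p_j=\mathbb EF_j(S),\qquad\beta_j=\mathbb E\bar F_j(\mathbf A^{(j)}),\qquad\gamma_j=\mathbb E\Gamma_j(\mathbf A^{(j)},S).$$
Lemma A.1, applied conditionally on the selection coins, gives
$$p_j-\beta_j\le\frac{L_jn}{b_j\ell}\gamma_j+\frac{L_jn}m . \tag{11}$$

Let $x_j=\log(2^{j+3}/\delta)$. Apply Lemma A.3 in block $j$, conditionally on the earlier blocks, to both $\bar F_j$ and $\mathbb E_S\Gamma_j(\cdot,S)$. With probability at least $1-\delta/2$, we have for every $j\le J$
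$$\beta_j\le V_j+24dx_j,\qquad\gamma_j\le\mathcal M_j[\mathbb E_S\Gamma_j(\cdot,S)]+24dx_j .$$
Work on this event. For $j<J$, convexity of $\mathcal M_j$ and (10) give
$$\gamma_j\le p_{j+1}+2n/m+24dx_j.$$
Insert (11) at index $j+1$ and the bound on $\beta_{j+1}$, and use (9). With $y^+=\max\{y,0\}$, this yields
$$\gamma_j^+\le V_{j+1}^++48dx_{j+1}+d+\tfrac12\gamma_{j+1}^+ .$$
At the last level, $\gamma_J^+\le2b_J\ell\le2^Jd$. Iterating gives
$$\gamma_0^+\le\sum_{j=1}^J2^{1-j}V_j^++C_1d\log(1/\delta).$$

Since $b_0\ell\ge md/32$, inequality (11) at $j=0$ shows that $\mathbb EF(S)-\mathbb EF(Z^*)=p_0-\beta_0$ is at most
$$U_F:=\frac nm\Big(1+32C_1\log(1/\delta)+\frac{64}d\sum_{j=1}^J2^{-j}V_j^+\Big).$$
The statistic $U=U_F+U_{-F}$ therefore satisfies (2).

### B.3 Size of the bound

Let $\mathbb E_0$ denote expectation when all observations are i.i.d. from $P$. Condition on the blocks before $j$ and on the heads in block $j$. For fixed $s'$, the quantity $\exp\{\mathcal M_j\Gamma_j(\cdot,s')\}$ is a weighted sum of terms covered by Lemma A.2, with total weight at most $e$. Hence
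$$\mathbb E_0e^{F_{j+1}(s)}\le e^{2d+1}\quad\text{for every fixed }s .$$

The function $F_{j+1}$ is independent of block $j+1$, and Jensen's inequality gives $e^{\bar F_{j+1}(\mathbf a)}\le\mathbb E_{I,\sigma}e^{F_{j+1}(Z^*(\mathbf a))}$. Integrating against the measure $\omega$ of block $j+1$ gives $\mathbb E_0e^{V_{j+1}}\le e^{2d+2}$. Thus $\mathbb E_0e^{V_j^+}\le e^{2d+3}$ for $1\le j\le J$.

The actual law of the data has Kullback–Leibler divergence at most $md\tau$ from the i.i.d. law. By the Donsker–Varadhan inequality,
$$\mathbb EV_j^+\le md\tau+\log\mathbb E_0e^{V_j^+}\le md\tau+2d+3 .$$
Substituting into $U_F$ and $U_{-F}$ proves (3). ∎

## C Proof of Theorem 3.2

Put $r=\eta n$, $m'=\lceil C_2/\eta\rceil$ and $d'=\lceil C_3D\rceil$. Choose $C_2$ large, then $C_3\ge1$ large, and $c$ small. Theorem 3.1 then applies to $m'$ clusters of size $d'$ with $\delta=1/20$, and gives $\mathbb EU\le r/200$ whenever $\tau\le c\eta$.

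**A test with constant errors.** Let $R$ be the robust test and set $F(s)=(r-\mathrm{dist}(s,R))^+$, which is $1$-Lipschitz. If $U>r/10$, accept. Otherwise, reject with probability $F(Z^*)/r$. Let $B=|\mathbb EF(Z^*)-\mathbb EF(S)|$, a nonrandom number.

Under the null, $\mathbb EF(S)\le r/10$. If $B\le r/10$, the rejection probability is at most $\mathbb EF(Z^*)/r\le1/5$. If $B>r/10$, it is at most $\Pr(U<B)\le1/20$.

Under the alternative with $\tau\le c\eta$, we have $\mathbb EF(S)\ge9r/10$ and $\Pr(U>r/10)\le1/20$. The events $\{U\le r/10\}$ and $\{B\le U\}$ must intersect, so $B\le r/10$. The power is at least $9/10-1/10-1/20=3/4$.

**Unequal sizes and amplification.** Merge consecutive clusters into groups, closing a group as soon as its sum of $\min\{d_i,D\}$ reaches $d'$. Each such sum is at most $2d'$. With $C$ large, (4) provides at least $m'\lceil8\log(1/\alpha)\rceil$ groups. In each group retain exactly $d'$ observations, by drawing a uniformly random subset of predetermined size from each cluster, in random order. The groups satisfy Assumption 2.1.

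This operation does not increase $\tau$. To see this, let $H_j$ be the divergence from $P^j$ of the first $j$ entries of a randomly permuted cluster. The increment $H_{j+1}-H_j$ is the mutual information between entry $j+1$ and its predecessors, which is nondecreasing in $j$ by exchangeability. Hence $H_j\le(j/d_i)H_{d_i}\le j\tau$, and divergences add over independent clusters.

Apply the test above to $\lceil8\log(1/\alpha)\rceil$ disjoint sets of $m'$ groups and take a majority vote. By Hoeffding's inequality, both errors are at most $\alpha$. ∎

## D Proof of Proposition 3.3

**(a)** Write $P=(1-\eta)Q+\eta Q'$ for a distribution $Q'$. Let each cluster be i.i.d. from $Q$ with probability $1-\eta$, and i.i.d. from $Q'$ otherwise. This is a null law, and it dominates $(1-\eta)^m$ times the law of i.i.d. data from $Q$.

**(b)** We use a collision construction; support-size examples also give separations between contamination models in [11]. Put $M=10m^2$ and $q=5n^2v$. Given $d\times v$ matrices $B_1^+,\ldots,B_M^+$ with entries in $\{1,\ldots,q\}$, define $B_u^-$ by
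$$B_u^-(j+l,l)=B_u^+(j,l),$$
with row indices taken modulo $d$. Let $\mathcal P_0$ consist of all distributions obtained by fixing such matrices and choosing one of their $2Md$ rows uniformly. The alternative is the uniform distribution on $\mathcal Z$.

*A robust test.* Call two points *linked* if they agree in some coordinate. Let $R$ be the set of samples with no linked pair. Under the alternative, $\Pr(S\notin R)\le n^2v/(2q)=1/10$.

Under the null, join row $j$ of $B_u^+$ to rows $j+1,\ldots,j+v$ of $B_u^-$. Joined rows are linked. A uniform row is joined to any given row with probability $p=v/(2Md)$, and $np=16\eta\le1/4$.

Let $T$ be the size of a maximum matching in the resulting graph on the $n$ sample positions. Then $\mathrm{dist}(S,R)\ge T$. Counting isolated edges gives
$$\mathbb ET\ge\binom n2p(1-2np)\ge\frac{n^2p}8=2\eta n\ge80 .$$
Deleting a position lowers $T$ by at most one, and does so for at most $2T$ positions. The Efron–Stein inequality gives $\mathrm{Var}\,T\le2\mathbb ET$. Hence $\Pr(T\le\eta n)\le8/\mathbb ET\le1/10$, and $R$ is $(n,\eta)$-robust.

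*Indistinguishability.* For fixed matrices, generate each cluster by choosing one of the $2M$ matrices uniformly and listing its rows in random order. This is a null law.

Now give the $B_u^+$ independent uniform entries. Each $B_u^-$ then also has independent uniform entries. With probability at least $1-\binom m2/M\ge19/20$, the clusters use distinct indices $u$, and conditionally on this event the data are i.i.d. uniform. A mixture of null laws is therefore within total variation $1/20$ of the alternative. ∎

## E Proof of Theorem 4.1

### E.1 Upper bound

We use the statistic of [16]. Write $p_w=\Pr(W=w)$ and $c_w=\mathrm{Cov}(X,Y\mid W=w)$. In an i.i.d. sample of size $n$, let $n_w$ be the number of observations in stratum $w$. When $n_w\ge4$, let $H_w$ be the average of
$$\tfrac14(X_1-X_2)(Y_1-Y_2)(X_3-X_4)(Y_3-Y_4)$$
over ordered quadruples of distinct observations in that stratum. Given $n_w$, it has mean $c_w^2$, and $|H_w|\le1/4$. Put $T=\sum_{w:n_w\ge4}n_wH_w$.

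Adding a point to a stratum with $n_w\ge4$ changes $n_wH_w$ by $4H'-3H_w$, where $H'$ is the average over the new quadruples. Adding a fourth point changes $T$ by at most one. Hence $T$ is $4$-Lipschitz, and $\mathrm{Var}\,T\le Cn$. Under the null, $\mathbb ET=0$.

For large $n$, the binomial distribution satisfies $\mathbb E[n_w1\{n_w\ge4\}]\ge c\min\{np_w,(np_w)^4\}$. Under the alternative, either the strata with $np_w>1$ or the remaining strata contribute at least $\epsilon/2$ to $\Delta(P)$. In the first case, Cauchy–Schwarz gives $\mathbb ET\ge cn\epsilon^2/4$. In the second, $c_w^2\ge c_w^4$ and Hölder's inequality give $\mathbb ET\ge cn^4(\epsilon/2)^4/K^3$. For $n\le K$, both imply
$$\mathbb ET\ge\theta:=c_1\epsilon^4n^4/K^3 .$$

Take $n=\lceil BN\rceil$ with $B=B(\epsilon)$ large. Then $n\le K$ once $m,K\ge C_\epsilon$, and $\theta/\sqrt n\ge c_1\epsilon^4B^{7/2}$. By Chebyshev's inequality, $\{T\ge\theta/2\}$ is $(n,\eta)$-robust with
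$$\eta=\frac{\theta}{16n}\ge\frac{c_1\epsilon^4B^3}{16}\Big(\frac NK\Big)^3\ge\frac{c_1\epsilon^4B^3}{16m}.$$
Since $k=4K$ and $1/\eta\le n\le K$, Theorem 3.2 proves (a).

### E.2 Lower bound

The total variation distance from $P$ to the null is at most $2\Delta(P)$. The lower bound of [16] quoted in Section 4.2 therefore shows that $md\ge c_\epsilon K^{6/7}$ is necessary. It remains to treat the case $N=Km^{-1/3}\ge K^{6/7}$. We combine the three-moment construction of [16] with moment matching in the stratum weights, as in [19, 20].

**Tables.** Recode $X,Y$ as signs and consider
$$\pi_t(x,y)=\tfrac14(1+tx+ty+xy/16),\qquad|t|\le1/2 .$$
Let $\nu_0$ be uniform on $\{\pm1/4\}$. Let $\nu_1$ give mass $3/4$ to $0$ and mass $1/8$ to each of $\pm1/2$. These laws have the same first three moments. For $t\sim\nu_0$, the table is a product distribution. For $t\sim\nu_1$, its covariance in the original coding has absolute value at least $1/64$.

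**Weights.** Let $L=\lceil\log K\rceil$, $a=1/(4L^2)$ and $\lambda=c_0am^{-1/3}$, where $c_0$ is small. For a polynomial $f$ of degree at most $L$, the Markov brothers' inequality states that $\sup_{[0,1]}|f'|\le2L^2\sup_{[0,1]}|f|$. Hence $\sup_{[0,1]}|f|\le2\sup_{[a,1]}|f|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ on $[a,1]$, of total variation norm at most $2$, such that $\int f\,d\xi=f(\lambda)$ for all these polynomials. The measure $\zeta(du)=(\lambda/u)^4\xi(du)$ satisfies
$$\int u^j\,d\zeta=\lambda^j\quad(4\le j\le L),\qquad\int u\,d|\zeta|\le\frac{2c_0^3\lambda}m . \tag{12}$$

Write $\zeta=\zeta_+-\zeta_-$ for its Jordan decomposition. For $h=0,1$, define the probability measure
$$\Pi_h\propto(\delta_\lambda+\zeta_-)\otimes\nu_h+\zeta_+\otimes\nu_{1-h}.$$
Draw $(u_w,t_w)$ i.i.d. from $\Pi_h$ for $w=1,\ldots,K$. Let $Q$ give stratum $w$ a probability proportional to $u_w$ and the table $\pi_{t_w}$.

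**A successful test would distinguish the priors.** Always $\sum_wu_w\ge K\lambda$. Call a stratum exceptional if $u_w\ne\lambda$. By (12) and Markov's inequality, with probability at least $0.99$ the exceptional strata have total $Q$-mass at most $\gamma=200c_0^3/m$.

On this event, $\Delta(Q)\ge1/128$ under $\Pi_1$. Under $\Pi_0$, raise each of the four cell masses in every exceptional stratum to the total mass of that stratum, and renormalize. This produces a conditionally independent law $P\ge(1-3\gamma)Q$. By Proposition 3.3(a), a test of cluster-robust level $0.1$ rejects i.i.d. data from $Q$ with probability at most $0.1(1-3\gamma)^{-m}\le0.2$.

For $\epsilon\le1/128$, a test with the properties in (b) would thus reject $md$ i.i.d. observations from $Q$ with average probability at most $0.21$ under $\Pi_0$ and at least $0.89$ under $\Pi_1$.

**The priors are indistinguishable.** Draw a sample from $Q$ whose size is Poisson with mean $\sum_wu_w$. The cell counts are sufficient, and given the parameters they are independent Poisson variables with means $u_w\pi_{t_w}(x,y)$.

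In the probability of a vector of four counts in one stratum, expand the factor $e^{-u}$ as a power series. Each resulting term is $u^j$ times a polynomial in $t$ of degree at most $j$. The difference $\Pi_1-\Pi_0$ is proportional to $(\delta_\lambda-\zeta)\otimes(\nu_1-\nu_0)$. It annihilates the terms with $j\le3$ by the choice of $\nu_0,\nu_1$, and those with $4\le j\le L$ by (12).

Summed over all count vectors, the terms of degree $j$ have total absolute value $(2u)^j/j!\le2^j/j!$. The two mixture laws of the whole sample are therefore within total variation
$$K\sum_{j>L}\frac{2^j}{j!}=o(1)\qquad(K\to\infty).$$
Since $K\lambda\ge c_0aK^{6/7}\to\infty$, the Poisson sample contains at least $K\lambda/2$ points with probability $1-o(1)$. Applying the test to its first $md$ points gives a contradiction if $md\le K\lambda/2$. Finally, $K\lambda/2\ge cN/\log^2K$, which proves (b). ∎
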